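# The infinite regress in the selection of model selection criteria for multivariate ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagai (2013) selects the ridge parameter by a generalized $C_p$ criterion, and selects the penalty of that criterion by a second criterion. The resulting method has a penalty of its own, which can be selected in turn, and so on. We study this regress in the normal multivariate linear model through the $1/n$ term of the predicted mean squared error (PMSE), keeping the dimensions, $M=X'X/n$ and a nonzero coefficient matrix fixed. Started from $C_p$, the regress fails to converge at every coefficient matrix that has components in two eigenspaces of $M$. Either it breaks down at a finite level, or the selected parameter has no limit and the PMSE increases infinitely often. Nevertheless, a fixed point exists if and only if $p\operatorname{tr}(M^{-1})>2\lambda_{\max}(M^{-1})$, where $p$ is the number of responses. It is unique and has a closed form. It is realized by a rule that dominates least squares in finite samples with an unknown covariance matrix, and no tuning method can improve on it locally uniformly to order $1/n$. The last fact follows from a necessary and sufficient condition for second-order admissibility, which $C_p$ violates for every design.

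*Mathematics Subject Classification.* Primary 62J07; Secondary 62C15, 62H12.

*Key words and phrases.* Fixed point; Generalized $C_p$ criterion; Ridge regression; Second-order admissibility; Selection of the model selection criterion.

## 1. Introduction

We consider the multivariate linear regression model

$$Y=\mathbf 1_n\mu'+X\Xi+\mathcal E .$$

Here $Y$ is an $n\times p$ response matrix, and $X$ is a non-stochastic $n\times k$ matrix of rank $k$ with $X'\mathbf 1_n=0$. The rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ vectors. The parameters $\mu$, $\Xi$ and $\Sigma>0$ are unknown, and $n-k-p-2>0$. The ridge predictor (Hoerl and Kennard, 1970; Brown and Zidek, 1980) is

$$\hat Y_\theta=\mathbf 1_n\hat\mu'+XM_\theta^{-1}X'Y,\qquad M_\theta=X'X+\theta I_k,\qquad \hat\mu=Y'\mathbf 1_n/n .$$

A data-dependent choice $\hat\theta\in[0,\infty]$ is judged by

$$\mathrm{PMSE}=E\operatorname{tr}\{(U-\hat Y_{\hat\theta})'(U-\hat Y_{\hat\theta})\Sigma^{-1}\},$$

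where $U$ is an independent copy of $Y$. The least squares (LS) predictor has PMSE $(n+k+1)p$.

The $C_p$ criterion (Mallows, 1973) and its unbiased version $MC_p$ (Yanagihara and Satoh, 2010) estimate the PMSE for a fixed $\theta$. They ignore the cost of selecting $\theta$, which Tibshirani and Rosset (2019) call excess optimism. Nagai (2013) therefore introduced

$$GC_p(\theta,\lambda)=\lambda\operatorname{tr}\{(Y-\hat Y_\theta)'(Y-\hat Y_\theta)S^{-1}\}+2p\operatorname{tr}(M_\theta^{-1}M_0),$$

where $S$ is the usual unbiased estimator of $\Sigma$. He selected $\lambda$ by estimating the PMSE of the *tuned* predictor, in the spirit of Shen and Ye (2002).

The same objection applies to this second criterion, which ignores the cost of selecting $\lambda$. That cost is also of order $1/n$. One is thus led to a third criterion, a fourth, and so on. We ask whether this regress converges, and whether there is a criterion that needs no further selection. Our answers are as follows.

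- (Divergence.) Started from $C_p$, the regress does not converge at any $\Xi$ with components in two eigenspaces of $X'X$. For any start that is asymptotically rational in the sense of Section 2, convergence occurs only in a trivial case (Theorem 1).
- (Fixed point.) A method that is reproduced by a further selection exists if and only if $p\operatorname{tr}(M_0^{-1})>2\lambda_{\max}(M_0^{-1})$, and it is asymptotically unique (Theorem 2). A version of it dominates LS in finite samples (Theorem 3). For a fixed design and large $p$, the regress comes exponentially close to it without converging (Theorem 4).
- (Optimality.) Two inequalities characterize second-order admissibility of a method with a smooth positive limit, against arbitrary measurable competitors (Theorem 5). The fixed point satisfies them, and $C_p$ and $MC_p$ never do.

Except in Theorem 3, we let $n\to\infty$ with $k$, $p$ and $M=X'X/n$ fixed and $\Xi\ne0$. This limit is taken at each level of the regress before the level tends to infinity.

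Expansions of the risk of a tuned estimator, like our Lemma 1, appear in Nagai (2013) and in Ju, Wahlberg and Hjalmarsson (2025). Dæhlen, Hjort and Hobæk Haff (2026) note that cross-validation cannot separate risks that differ only at order $1/n$. The "SURE for SURE" of Bellec and Zhang (2021) estimates the error of a risk estimate, which is a different iteration from ours. Divergence of the iterated bootstrap bias correction, a linear iteration, was shown by Jiao and Han (2020).

Ridge rules that dominate LS under eigenvalue conditions go back to Strawderman (1978), Casella (1980), and Brown and Zidek (1980). The point of Theorem 3 is that the fixed point can be given this property. Our admissibility proof adapts the ideas of Blyth (1951), Brown (1971), and Ghosh and Sinha (1981) to estimators confined to the ridge path. The construction of the fixed point parallels that of optimal Hardy weights by Devyver, Fraas and Pinchover (2014). To our knowledge, neither the regress nor its fixed point has been studied before.

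Section 2 expresses the selection of a criterion as an operator. Section 3 treats its iterates and its fixed point. Section 4 compares tuning methods. Technical proofs are collected in the Appendix.

## 2. Selection of a criterion as an operator

Let $a_1>\dots>a_r>0$ be the distinct eigenvalues of $M^{-1}$, with multiplicities $k_i$. Let the columns of the $k\times k_i$ matrix $Q_i$ be corresponding orthonormal eigenvectors. Put

$$Z_i=\sqrt{a_i/n}\,Q_i'X'Y,\qquad x_i=\operatorname{tr}(Z_iS^{-1}Z_i')/n,$$

$$\eta_i=a_i^{-1/2}Q_i'\Xi\Sigma^{-1/2},\qquad \xi_i=\|\eta_i\|^2,$$

where $\|\cdot\|$ is the Frobenius norm. The entries of the matrices $Z_i\Sigma^{-1/2}-\sqrt n\,\eta_i$ are independent standard normal variables, independent of $S$. Thus $x=(x_1,\dots,x_r)$ is consistent for $\xi$, which ranges over $\mathcal O=[0,\infty)^r\setminus\{0\}$.

Ridge regression multiplies $Z_i$ by $1-s_i$, where $s_i=s_i(\theta)=\theta a_i/(n+\theta a_i)$. Hence

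$$\mathrm{PMSE}=(n+1)p+E\sum_i\|(1-s_i(\hat\theta))Z_i\Sigma^{-1/2}-\sqrt n\,\eta_i\|^2. \tag{1}$$

Up to terms free of $\theta$,

$$GC_p(\theta,\lambda)=\lambda n\sum_i s_i^2x_i-2p\sum_i k_is_i. \tag{2}$$

We write $\rho_n(\eta)=n\{\mathrm{PMSE}-(n+k+1)p\}$ and use the notation

$$T=p\sum_i k_ia_i,\qquad b_i=T-2a_i,\qquad q(\xi)=\sum_i a_i^2\xi_i,\qquad D=2\sum_i a_i\xi_i\frac{\partial}{\partial \xi_i}.$$

The operator $D$ is differentiation along the *trajectory* $\xi(t)=(\xi_ie^{2a_it})_{i\le r}$.

**Definition 1.** Let $\mathcal U$ be a relatively open cone in $\mathcal O$. A *profile* on $\mathcal U$ is a smooth function $\varphi:\mathcal U\to(0,\infty)$ with $\varphi(\lambda\xi)=\varphi(\xi)/\lambda$ for $\lambda>0$. A method $\hat\theta=\theta_n(x)$ *has profile* $\varphi$ if, on each compact subset of $\mathcal U$, the function $\theta_n$ is smooth for large $n$ and converges uniformly to $\varphi$ with all its derivatives. A profile on $\mathcal O$ is *rational* if it is a quotient of homogeneous polynomials that are positive on $\mathcal O$.

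The profile determines the PMSE to order $1/n$ (see Appendix A.1 for the proof).

**Lemma 1.** *If a method has profile $\varphi$ on $\mathcal U$, then*

$$\rho_n(\eta)\to\Delta_\varphi(\xi):=q\varphi^2-2T\varphi-2D\varphi, \tag{3}$$

*locally uniformly on $\{\eta:\xi\in\mathcal U\}$. For fixed $\lambda>0$, the minimizer of $GC_p(\cdot,\lambda)$ has profile $T/(\lambda q)$ on $\mathcal O$. The minimizers of $C_p$ and $MC_p$ both have profile $T/q$.*

Another rational profile is $kp/\sum_i a_i\xi_i$. It belongs to $\hat\theta=kp/\operatorname{tr}(\hat\Xi S^{-1}\hat\Xi')$, where $\hat\Xi$ is the LS estimator. This is the multivariate form of the rule of Hoerl, Kennard and Baldwin (1975), which we call the HKB rule.

By (2), minimizing $GC_p$ amounts to applying the $C_p$ method to $\lambda x$ in place of $x$. In the same way, *every* method $\theta_n(x)$ generates a family $\theta_n(\lambda x)$ with a penalty parameter. Where the method is smooth, the identity of Stein (1981) suggests the following criterion for $\lambda$.

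**Definition 2.** The penalty selection criterion of a method $\theta_n$ is

$$C^\#(\lambda)=n\sum_i s_i^2x_i-2p\sum_i k_is_i-4\sum_i s_i'\,x_i\frac{\partial\,\theta_n(\lambda x)}{\partial x_i},$$

where $s_i$ and $s_i'=ds_i/d\theta$ are evaluated at $\theta_n(\lambda x)$. The *selected method* is $\theta_n(\hat\lambda x)$, where $\hat\lambda$ minimizes $C^\#$. It is defined in any measurable way where the derivatives or the minimizer do not exist.

For the $C_p$ method, $C^\#$ is Nagai's $C_p^\#$ up to an additive constant. The effect of one selection is as follows (see Appendix A.2).

**Lemma 2.** *Let a method have profile $\varphi$ on a cone containing $\xi$, and put*

$$\mathcal S\varphi=\frac{T+D\log\varphi}{q}. \tag{4}$$

*Suppose that $\mathcal S\varphi(\xi)>0$, and that $\lambda$ is searched over a fixed compact interval in $(0,\infty)$ whose interior contains $\varphi(\xi)/\mathcal S\varphi(\xi)$. Then the selected method has profile $\mathcal S\varphi$ on a cone containing $\xi$.*

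The formula behind this lemma is

$$\Delta_{\varphi/\lambda}=q\varphi\left(\frac{\varphi}{\lambda^2}-\frac{2\,\mathcal S\varphi}{\lambda}\right). \tag{5}$$

If $\mathcal S\varphi(\xi)\le0$, then (5) is minimized at $\lambda=\infty$, so that the selection abandons ridge regression for LS.

## 3. The regress and its fixed point

### 3.1. Divergence of the regress

Starting from a profile $\varphi_0$, define $\varphi_{m+1}=\mathcal S\varphi_m$ wherever $\varphi_0,\dots,\varphi_m$ are positive. We say that the regress *survives* at $\xi$ if $\varphi_m(\xi)>0$ for all $m$, and that it *breaks down* otherwise.

For the $C_p$ start $\varphi_0=T/q$, the first step gives

$$\varphi_1=\frac{T-2\bar a}{q},\qquad \bar a=\sum_i\pi_ia_i,\qquad \pi_i=\frac{a_i^2\xi_i}{q}. \tag{6}$$

If $T>2a_1$, all six methods proposed by Nagai (2013) have this profile, provided that any search for $\lambda$ uses a sufficiently large fixed compact interval. The next theorem describes what happens if one continues (the proof is in Appendix A.3).

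**Theorem 1.** *Let $\varphi_0$ be a rational profile, and let $I=\{i:\xi_i>0\}$ have at least two elements. Exclude the trivial case in which $b_i>0$ for all $i\in I$ and*

$$\varphi_0(\xi(t))\sum_{i\in I}a_i^2\xi_i(t)/b_i$$

*is constant in $t$. Then either the regress breaks down at $\xi$, or both of the following hold:*

1. *The sequence $\varphi_m(\xi)$ has no limit in $[0,\infty]$.*
2. *$\Delta_{\varphi_{m+1}}(\xi)>\Delta_{\varphi_m}(\xi)$ for infinitely many $m$.*

*The trivial case never occurs if the start is $C_p$, $MC_p$, $GC_p$ with a fixed $\lambda>0$, or the HKB rule.*

In the trivial case, $\varphi_m(\xi)$ is constant for $m\ge1$. The theorem rules out convergence at each individual parameter value. It does not decide which of its two alternatives occurs.

### 3.2. The self-selecting criterion

By (5), the best penalty for a profile $\varphi$ is $\varphi/\mathcal S\varphi$ when this is positive. It generally depends on the unknown $\xi$, and estimating it is what drives the regress. We call a profile on $\mathcal O$ *self-selecting* if $\lambda=1$ minimizes $\Delta_{\varphi/\lambda}(\xi)$ for every $\xi$. This is equivalent to $\mathcal S\varphi=\varphi$.

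**Theorem 2.** *A self-selecting profile exists if and only if $T>2a_1$. It is then unique, and is given by*

$$\varphi_*(\xi)=\left(\sum_i\frac{a_i^2\xi_i}{T-2a_i}\right)^{-1}. \tag{7}$$

*Moreover, $\Delta_{\varphi_*}=-q\varphi_*^2<0$ on $\mathcal O$.*

The proof is in Appendix A.4. The condition $T>2a_1$ holds for every design if $p\ge3$, or if $p=2$ and $k\ge2$. For $r=1$, (7) gives the James–Stein constant $kp-2$.

The profile $\varphi_*$ is obtained from $GC_p$ with the data-dependent penalty

$$\hat\lambda_*=\sum_i\frac{\pi_i(x)}{1-2a_i/T}.$$

Nagai's penalty is $\{\sum_i\pi_i(x)(1-2a_i/T)\}^{-1}$. Thus passing from the first level to the fixed point replaces a harmonic mean by an arithmetic mean.

There is also a realization of $\varphi_*$ with an exact guarantee. Put

$$\nu=n-k-p-2,\qquad c=\nu+\frac{4b_r}{b_1},\qquad t_i=\frac{c\,n\,x_i}{n-k-1},$$

and consider the equation

$$\frac{a_1}{s_1(\theta)}\sum_i\frac{s_i(\theta)^2\,t_i}{b_i}=1. \tag{8}$$

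For $x\neq0$, its left side increases strictly from $0$. Let $\hat\theta_*$ be its root, or $\infty$ if there is none.

**Theorem 3.** *Suppose that $T>2a_1$. Then $\hat\theta_*$ has profile $\varphi_*$. Moreover, for every $n>k+p+2$ and all $\mu$, $\Xi$ and $\Sigma$,*

$$\mathrm{PMSE}[\hat Y_{\hat\theta_*}]\le(n+k+1)p-\left(\frac{T}{a_1}-2\right)E[s_1(\hat\theta_*)]<(n+k+1)p .$$

The proof is in Appendix A.5.

### 3.3. Approach to the fixed point

The regress behaves like an asymptotic series whose sum is $\varphi_*$. When $r\ge2$ and $T>2a_1$, define

$$\Lambda=\frac{\pi b_1}{b_r-b_1}=\frac{\pi(T-2a_1)}{2(a_1-a_r)}.$$

For a fixed design, $\Lambda$ grows linearly in $p$.

**Theorem 4.** *Let $r\ge2$, $T>2a_1$ and $\varphi_0=T/q$. Let $0<\varepsilon\le1/2$, suppose that $\Lambda\ge400/\varepsilon^3$, and put $R=(1-\varepsilon)\Lambda$. Then, for $1\le m<(1-\varepsilon)eR$, the function $\varphi_m$ is positive on $\mathcal O$ and*

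$$\sup_{\mathcal O}\left|\frac{\varphi_m}{\varphi_*}-1\right|\le\frac{m!}{R^m}.$$

The proof is in Appendix A.6. At level $m=\lfloor R\rfloor$, the bound is $O(\sqrt R\,e^{-R})$. Hence the first levels can give a very convincing appearance of convergence, although Theorem 1 excludes it.

## 4. Comparison of optimization methods

We now allow arbitrary competitors. Fix $\mu$ and $\Sigma$. A *competitor* is any sequence of measurable, possibly randomized, choices of $\theta\in[0,\infty]$. It may use knowledge of $\mu$ and $\Sigma$.

**Definition 3.** A competitor *improves on* a profile $\varphi$ on $\mathcal O$ if

$$\limsup_{n\to\infty}\ \sup_{\eta\in K}\{\rho_n(\eta)-\Delta_\varphi(\xi)\}\le0$$

for every compact $K\subset\{\eta\ne0\}$, with strict inequality for some closed ball $K$ of positive radius. If there is no such competitor, $\varphi$ is *second-order admissible*. The same terms apply to LS, with $\Delta_0=0$.

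Let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^r$. Admissibility is decided by two values of the profile (see Appendix A.7).

**Theorem 5.** *A profile $\varphi$ on $\mathcal O$ is second-order admissible if and only if*

$$a_1^2\varphi(\mathbf e_1)\ge T-2a_1\qquad\text{and}\qquad a_r^2\varphi(\mathbf e_r)\le T-2a_r. \tag{9}$$

*If (9) fails, there is an improvement that does not use knowledge of $\mu$ or $\Sigma$. LS is second-order admissible if and only if $T\le2a_1$.*

Thus the fixed point exists exactly when tuning can improve on LS at all, in the sense of Definition 3.

**Corollary 1.**

1. *$GC_p$ with a fixed $\lambda>0$ is second-order admissible if and only if $T-2a_1\le T/\lambda\le T-2a_r$. In particular, $C_p$ and $MC_p$ are inadmissible for every design.*
2. *The HKB rule is second-order admissible if and only if $(kp+2)a_r\le T$.*
3. *For any profile $\varphi$ on $\mathcal O$, the function $\mathcal S\varphi$ is second-order admissible if it is positive on $\mathcal O$. In particular, $\varphi_*$ is admissible when $T>2a_1$.*

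The first two assertions follow by substitution in (9). For the third, homogeneity gives $D\log\varphi(\mathbf e_i)=-2a_i$, and hence $a_i^2\,\mathcal S\varphi(\mathbf e_i)=T-2a_i$. Consequently, once a selection has produced a profile on $\mathcal O$, no later selection improves on it uniformly.

An admissible method need not improve on $C_p$. The last result settles this question for the first level, and gives a repair (see Appendix A.8).

**Corollary 2.** *Suppose that $T>2a_1$.*

1. *Nagai's profile (6) improves on $C_p$ if and only if the condition number of $X'X$ is at most $2+\sqrt3$.*
2. *Let $V=X'YS^{-1}Y'X$. For any condition number, the minimizer of $GC_p$ with*

$$\hat\lambda=\left\{1-\frac{2\operatorname{tr}(M_0^{-3}V)}{p\operatorname{tr}(M_0^{-2}V)\operatorname{tr}(M_0^{-1})}\right\}^{-1} \tag{10}$$

*is second-order admissible. Its value of $\Delta$ is smaller than that of $C_p$ by $4q/(\sum_i a_i\xi_i)^2$ at every $\xi\in\mathcal O$.*

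Formula (10) is Nagai's plug-in penalty with the exponents $-4$ and $-3$ replaced by $-3$ and $-2$. The proof shows that it is the self-selecting correction when the family of methods is centered at $C_p$ instead of LS.

## A. Appendix

### A.1. Proof of Lemma 1

Let $\xi$ range over a compact subset of $\mathcal U$. Take a smooth cutoff $\chi$ with values in $[0,1]$ and compact support in $\mathcal U$, equal to one near that subset. The methods $\theta_n$ and $\chi\theta_n$ differ on an event whose probability is exponentially small in $n$, uniformly in $\eta$. For any method, the loss in (1) has second moment $O(n^2)$. By the Cauchy–Schwarz inequality, we may therefore replace $\theta_n$ by $\chi\theta_n$.

Stein's identity, applied conditionally on $S$, now gives

$$\rho_n=E\left[\sum_i(ns_i)^2\frac{\|Z_i\Sigma^{-1/2}\|^2}{n}-2p\sum_ik_i\,ns_i-4\sum_i ns_i'\,x_i\frac{\partial(\chi\theta_n)}{\partial x_i}\right].$$

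For bounded $\theta$, we have $ns_i\to a_i\theta$ with all derivatives. Also, $x\to\xi$ in probability and $\|Z_i\Sigma^{-1/2}\|^2/n\to\xi_i$ in $L^1$, uniformly in $\eta$. The other factors are bounded. This proves (3).

Next, let $x$ range over a compact subset of $\mathcal O$. At a minimizer, (2) is nonpositive. Since $s_r\le s_i\le(a_1/a_r)s_r$, this bounds $ns_r$, and hence bounds $\theta$ for large $n$. For bounded $\theta$, $n$ times (2) converges with all derivatives to the strictly convex function $\lambda q(x)\theta^2-2T\theta$. The minimizer is therefore eventually unique. By the implicit function theorem, it converges with all derivatives to $T/(\lambda q)$.

The same proof applies to $MC_p$, for which $\lambda=1-(p+1)/(n-k-1)\to1$. ∎

### A.2. Proof of Lemma 2

On compact sets of $(x,\lambda)$, the function $nC^\#(\lambda)$ converges with all derivatives to $\Delta_{\varphi/\lambda}(x)$. By (5), the limit is a strictly convex quadratic in $1/\lambda$, minimized at $\lambda=\varphi/\mathcal S\varphi$. This value is homogeneous of degree zero in $x$, so it is interior to the search interval on an open cone containing $\xi$.

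As in A.1, $\hat\lambda$ is eventually unique and converges with all derivatives on compact subsets of that cone. Thus $\theta_n(\hat\lambda x)\to\mathcal S\varphi(x)$ in the required sense. ∎

### A.3. Proof of Theorem 1

Assume that the regress survives at $\xi$.

**Step 1: the first assertion implies the second.** Evaluate all functions at $\xi$, and put $c_m=-\Delta_{\varphi_m}/q$. By (5),

$$\varphi_{m+1}=\tfrac12(\varphi_m+c_m/\varphi_m).$$

Suppose that the second assertion fails. Then $c_m$ is eventually nondecreasing, with a limit $c_\infty\in(-\infty,\infty]$.

- If $c_\infty\le0$, then eventually $\varphi_{m+1}\le\varphi_m/2$, so $\varphi_m\to0$.
- If $c_\infty=\infty$, then eventually $\varphi_{m+1}\ge\sqrt{c_m}$, so $\varphi_m\to\infty$.
- Otherwise, the same inequality gives $\liminf\varphi_m\ge\sqrt{c_\infty}$. Hence $\varphi_{m+1}\le(\varphi_m+\sqrt{c_\infty})/2+o(1)$, and $\varphi_m\to\sqrt{c_\infty}$.

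It remains to show that $\varphi_m(\xi)\to\ell\in[0,\infty]$ forces the trivial case.

**Step 2: a change of variable.** Define

$$w_m=e^{Tt}\varphi_m(\xi(t)),\qquad u(t)=\int_0^te^{-Tv}q(\xi(v))\,dv.$$

The function $u$ is entire of exponential type, and

$$u'(t)=\sum_{i\in I}a_i^2\xi_ie^{-b_it}.$$

By Hadamard's factorization theorem, a zero-free entire function of order at most one has the form $e^{\alpha t+\beta}$. Since $|I|\ge2$, the function $u'$ is not of this form, so it has a complex zero.

Each $w_m$ is analytic near $t=0$, where $u$ is a local coordinate. Equation (4) becomes

$$\frac{dw_m}{du}=w_mw_{m+1},\qquad w_m(0)=\varphi_m(\xi)>0. \tag{11}$$

By induction, the $j$th $u$-derivative of $w_m$ at zero is a polynomial with nonnegative coefficients in $w_m(0),\dots,w_{m+j}(0)$. When all its arguments equal $K$, this polynomial is the $j$th derivative of $K/(1-Ku)$ at zero.

**Step 3: $\ell\ne\infty$.** Suppose that $w_l(0)\ge K$ for all $l\ge m$. Then the Taylor series of $w_m$ in $u$ has radius at most $1/K$. All Taylor coefficients in (11) are nonnegative, so those of $dw_l/du$ dominate those of $w_l(0)w_{l+1}$. Hence the radius for $w_l$ is at most that for $w_{l+1}$. If $\ell=\infty$, the radius for $w_0$ would be zero, a contradiction.

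**Step 4: $\ell\ne0$.** Suppose that $w_l(0)\le K$ for all $l\ge m$. Then $w_m$ extends analytically to $|u|<1/K$. So do $w_{m-1},\dots,w_0$, since $w_l=w_l(0)\exp\int_0^uw_{l+1}$.

If $\ell=0$, it follows that $w_0=\exp g(u(t))$ with $g$ entire. As a function of $t$, $w_0$ is also a quotient of exponential sums, because $\varphi_0$ is rational. It therefore has order at most one, and $g(u(t))$ is affine in $t$. Its constant derivative $g'(u(t))u'(t)$ vanishes at a zero of $u'$. Thus $w_1(0)=g'(0)=0$, contrary to survival.

**Step 5: a positive limit produces an entire function.** Let $0<\ell<\infty$, and put

$$F=1-\ell u,\qquad \tau=-\log F,\qquad y_m=w_mF/\ell,\qquad\delta_m=y_m-1.$$

Then $\delta_m(0)\to0$, and (11) becomes

$$\frac{d\delta_m}{d\tau}=(1+\delta_m)\delta_{m+1}. \tag{12}$$

Again the derivatives at zero are polynomials with nonnegative coefficients in the initial values. Suppose that $|\delta_l(0)|\le K$ for all $l\ge m$. Then the Taylor series of $\delta_m$ is majorized by that of

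$$\frac{Ke^\tau}{1+K-Ke^\tau},$$

which solves $h'=(1+h)h$, $h(0)=K$. Hence $\delta_m$ is analytic for $|\tau|<\log(1+1/K)$. The relation $y_l=y_l(0)\exp\int_0^\tau\delta_{l+1}$ carries this down to $l=0$.

Since $K>0$ is arbitrary, there is a zero-free entire function $\Psi$ such that, for $t$ near zero,

$$\Psi(-\log F(t))=(q\varphi_0)(\xi(t))\,\frac{F(t)}{\ell u'(t)}. \tag{13}$$

The right side is meromorphic on $\mathbb C$. Thus (13) persists under continuation along any path that avoids the zeros of $F$.

**Step 6: $\Psi$ is constant.** The function $F$ has a zero $t_*$. Otherwise it would be a single exponential by Hadamard's theorem, which is incompatible with $F'=-\ell u'$. Let $j$ be the multiplicity of this zero, and write $F=\zeta^j$ in a local coordinate $\zeta$ at $t_*$.

As $t$ winds in a punctured neighborhood of $t_*$, the variable $\tau$ covers a right half-plane. The right side of (13) is meromorphic in $\zeta$. Therefore $\Psi$ has period $2\pi j\sqrt{-1}$, and $\Psi(\tau)=O(e^{C\operatorname{Re}\tau})$ as $\operatorname{Re}\tau\to+\infty$, for some $C$.

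Now let $l=\max I$. Since $I$ contains an index $i<l$, we have $T\ge a_i+a_l>2a_l$, so $b_l>0$. Continue (13) along the negative real axis, where $F\ge1$. As $\operatorname{Re}t\to-\infty$ in any horizontal strip,

$$F\sim\ell u'/b_l,\qquad \tau=b_lt+\text{const}+o(1),\qquad (q\varphi_0)(\xi(t))\to(q\varphi_0)(\mathbf e_l)>0.$$

By Rouché's theorem, these values of $\tau$ cover a left half-strip of any prescribed height. Hence $\Psi$ tends to a positive constant as $\operatorname{Re}\tau\to-\infty$.

Viewed as a function of $e^{\tau/j}$, $\Psi$ thus has a removable singularity at zero and polynomial growth at infinity. It is a polynomial with a nonzero constant term and no nonzero root. It is therefore a constant $c_0>0$.

**Step 7: conclusion.** By (13), $(q\varphi_0)(\xi(t))=-c_0F'(t)/F(t)$ for real $t$. The left side lies between two positive constants. So $F$ has no real zero, and $F(t)\to0$ as $t\to+\infty$. It follows that $\int_0^\infty u'<\infty$. Hence $b_i>0$ for $i\in I$, and

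$$F(t)=\ell\sum_{i\in I}a_i^2\xi_ie^{-b_it}/b_i.$$

Substitution in (13) gives the trivial case.

For the $GC_p$ starts, the trivial case requires $1/b_i$ to be constant on $I$. For the HKB start, it requires $a_i/b_i$ to be constant on $I$. Both are impossible, because the $a_i$ are distinct. ∎

### A.4. Proof of Theorem 2

With $v=1/\varphi$, the equation $\mathcal S\varphi=\varphi$ is the linear equation

$$Tv-Dv=q.$$

At $\mathbf e_1$, homogeneity turns it into $b_1v(\mathbf e_1)=a_1^2$. Thus $b_1>0$ is necessary. If $b_1>0$, then $v=\sum_ia_i^2\xi_i/b_i$ is a positive solution.

The difference $h$ of two solutions satisfies $h(\xi(t))=e^{Tt}h(\xi)$. By continuity and homogeneity, $h(\xi(t))=O(e^{2a_1t})$ as $t\to+\infty$. Since $T>2a_1$, we obtain $h=0$. The formula for $\Delta_{\varphi_*}$ follows from (5). ∎

### A.5. Proof of Theorem 3

Write $\sigma=s_1$, $\alpha_i=a_i/a_1$ and $g_i=a_1s_i^2/(b_i\sigma)$. Equation (8) is $\sum_ig_it_i=1$. We have

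$$\alpha_i\sigma\le s_i\le\sigma,\qquad \theta s_i'=s_i(1-s_i),\qquad \frac{\theta g_i'}{g_i}=1+\sigma-2s_i\ge1-s_i>0. \tag{14}$$

This proves the monotonicity stated after (8). For bounded $\theta$, the left side of (8) converges with all derivatives to $\theta/\varphi_*(x)$. The implicit function theorem then shows that $\hat\theta_*$ has profile $\varphi_*$.

For the risk bound, we may take $\Sigma=I_p$ by invariance. Put $W=(n-k-1)S$ and $B_i=Z_i'Z_i$, so that $t_i=c\operatorname{tr}(W^{-1}B_i)$. Each $s_i$ is a smooth function of $\sigma\in[0,1]$, and (14) gives $dg_i/d\sigma\ge g_i/\sigma$. Consequently $s_i(\hat\theta_*)$ is a bounded Lipschitz function of $(t_1,\dots,t_r)$.

On $\{\hat\theta_*<\infty\}$, put $J=\sum_ig_i't_i$, and let $\langle\cdot\rangle$ denote the average over $i$ with weights $g_it_i$. There $\partial\hat\theta_*/\partial t_i=-g_i/J$. On $\{\hat\theta_*=\infty\}$, all terms containing $J$ are understood to be zero. Stein's identity gives

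$$\mathrm{PMSE}-(n+k+1)p=E\left[\sum_is_i^2\operatorname{tr}B_i-2p\sum_ik_is_i+\frac{4\langle s_i'\rangle}{J}\right]. \tag{15}$$

The density of $W$ is proportional to $(\det W)^{\nu/2}e^{-\operatorname{tr}W/2}$. Since $\nu>0$, it vanishes on the boundary of the positive definite cone, and $W^{-1}$ is integrable. For fixed $Z_1,\dots,Z_r$, integration by parts in the direction $B_i$ gives the following case of the Wishart identity of Haff (1979):

$$E[s_i^2\operatorname{tr}B_i]=E[\nu s_i^2\operatorname{tr}(W^{-1}B_i)+2\,\partial_{B_i}s_i^2].$$

Here $0\le-\partial_{B_i}t_j=c\operatorname{tr}(W^{-1}B_iW^{-1}B_j)\le t_it_j/c$. Therefore $0\le\partial_{B_i}\hat\theta_*\le t_i/(cJ)$, and the right side of (15) is at most $E[\Gamma]$, where

$$\Gamma=\frac\nu c\sum_is_i^2t_i+\frac{4}{cJ}\sum_is_is_i't_i-2p\sum_ik_is_i+\frac{4\langle s_i'\rangle}{J}.$$

We show that $\Gamma\le-\sigma b_1/a_1$.

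Suppose first that $\hat\theta_*<\infty$. By (14),

$$\sum_is_i^2t_i=\frac{\sigma\langle b_i\rangle}{a_1},\qquad \frac1J\sum_is_is_i't_i=\frac{\sigma}{a_1}\,\frac{\langle b_i(1-s_i)\rangle}{\langle1+\sigma-2s_i\rangle}\le\frac{\sigma b_r}{a_1}.$$

Since $\langle b_i\rangle\ge b_1$ and $c=\nu+4b_r/b_1$, the first two terms of $\Gamma$ sum to at most

$$\sigma\langle b_i\rangle/a_1=\sigma(T/a_1-2\langle\alpha_i\rangle).$$

The third term is at most $-2\sigma T/a_1$, by (14).

For the fourth term, put $z_i=(1-\sigma)/(1-s_i)\in(0,1]$. Then $\sigma\alpha_i=s_iz_i$, and hence

$$\sigma(1+\alpha_i)(1+\sigma-2s_i)\ge s_i(1-s_i)(1+z_i)(2-z_i)\ge2s_i(1-s_i).$$

The sequences $1+\alpha_i$ and $1+\sigma-2s_i$ are oppositely ordered. Chebyshev's sum inequality therefore gives

$$\frac{4\langle s_i'\rangle}{J}=\frac{4\langle s_i(1-s_i)\rangle}{\langle1+\sigma-2s_i\rangle}\le2\sigma(1+\langle\alpha_i\rangle).$$

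Adding these bounds yields $\Gamma\le-\sigma(T/a_1-2)$.

If $\hat\theta_*=\infty$, then all $s_i=1$ and $\sum_ia_1t_i/b_i\le1$. Hence $\sum_it_i\le T/a_1\le kp$, and $\Gamma\le-kp\le-b_1/a_1$. Finally, $\sigma>0$ almost surely, which gives the strict inequality. ∎

### A.6. Proof of Theorem 4

Fix $\xi\in\mathcal O$ and put

$$G(t)=\sum_i\frac{a_i^2\xi_i}{b_i}e^{-b_it},\qquad\tau=-\log G,\qquad H=\frac{d\tau}{dt}.$$

Along the trajectory, $H=q\varphi_*$ and $\varphi_0/\varphi_*=T/H$. Let $g=-\log(H/b_1)$ and $\delta_m=\varphi_m/\varphi_*-1$. With primes denoting $\tau$-derivatives, (4) and $\mathcal S\varphi_*=\varphi_*$ give

$$\delta_1=g',\qquad\delta_{m+1}=\{\log(1+\delta_m)\}'. \tag{16}$$

Consider the strip $|\operatorname{Im}t|\le(1-\varepsilon/2)\Lambda/b_1$. There the arguments of the terms of $G$ lie in an interval of length at most $(1-\varepsilon/2)\pi$. So $|G|$ is at least $\sin(\pi\varepsilon/4)\ge\varepsilon/2$ times the sum of their moduli. It follows that

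$$|H/b_1-1|\le\kappa:=\frac{2\pi}{\varepsilon\Lambda}\le\frac{\varepsilon^2}{60}.$$

In particular, $\operatorname{Re}H\ge(1-\kappa)b_1$. Hence $t\mapsto\tau$ is injective and proper on this strip, is real on the real axis, and satisfies $|\operatorname{Im}\tau|\ge(1-\kappa)b_1|\operatorname{Im}t|$. Its image therefore contains $\{|\operatorname{Im}\tau|<R\}$. On that set, $g$ is analytic and $|g|\le K:=\varepsilon^2/30$.

Put $\beta=1-\varepsilon$ and $d=R-|\operatorname{Im}\tau|$. We prove by induction that $\delta_m$ is analytic on $\{d>m/(\beta e)\}$, and that it satisfies there

$$|\delta_m|\le2K\,m!/d^m. \tag{17}$$

Since $m!\le e\sqrt m\,(m/e)^m$, inequality (17) implies

$$|\delta_m|\le2Ke\sqrt m\,\beta^m\le 2Ke/\varepsilon<1/2.$$

Thus $N_m=\log(1+\delta_m)-\delta_m$ is analytic on the same set, and $|N_m|\le|\delta_m|^2$. By (16),

$$\delta_m=g^{(m)}+\sum_{l=1}^{m-1}N_l^{(m-l)}.$$

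Cauchy's estimate gives $|g^{(m)}|\le K\,m!/d^m$, which also starts the induction.

For $N_l$, use the disc of radius $d(m-l)/(m+l)$. Its points have distance at least $2ld/(m+l)>l/(\beta e)$ from the boundary of the strip. The induction hypothesis and Cauchy's estimate give

$$|N_l^{(m-l)}|\le4K^2\,\frac{(l!)^2}{(2l)^{2l}}\,\frac{(m-l)!}{(m-l)^{m-l}}\,\frac{(m+l)^{m+l}}{d^{m+l}}.$$

We use the three inequalities

$$\frac{(l!)^2}{(2l)^{2l}}\le\frac{e^2l}{(4e^2)^l},\qquad\frac{(m-l)!}{(m-l)^{m-l}}\le\frac{e^l\,m!}{m^m},\qquad(m+l)^{m+l}\le4^lm^{m+l}.$$

The first follows from the above bound on factorials. The second holds because $j!e^j/j^j$ increases in $j$. The third follows from the convexity of $(1+z)\log(1+z)$ on $[0,1]$. Therefore

$$\sum_{l<m}|N_l^{(m-l)}|\le4e^2K^2\frac{m!}{d^m}\sum_{l\ge1}l\beta^l\le\frac{4e^2K^2}{\varepsilon^2}\frac{m!}{d^m}\le K\frac{m!}{d^m}.$$

This proves (17). On the real axis $d=R$, so we obtain both the positivity of $\varphi_m$ and the stated bound, uniformly in $\xi$. ∎

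### A.7. Proof of Theorem 5

**Necessity of (9).** By (3),

$$\Delta_{\varphi+\gamma}-\Delta_\varphi=q\gamma^2+2(q\varphi-T)\gamma-2D\gamma. \tag{18}$$

Let $|\xi|=\sum_i\xi_i$. Along trajectories, $\xi_1/|\xi|$ is nondecreasing and $\xi_r/|\xi|$ is nonincreasing. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, with $\chi(1)=1$ and with support in a small neighborhood of $1$.

If the first inequality of (9) fails, take $\gamma=\epsilon\chi(\xi_1/|\xi|)/\xi_1$. Then $D\gamma\ge-2a_1\gamma$, and (18) is at most

$$\gamma\{q\gamma+2(q\varphi-b_1)\}.$$

If the second fails, take $\gamma=-\epsilon\chi(\xi_r/|\xi|)/\xi_r$. Then $D|\gamma|\le-2a_r|\gamma|$, and (18) is at most

$$|\gamma|\{q|\gamma|-2(q\varphi-b_r)\}.$$

In either case, choose the support of $\chi$, and then $\epsilon>0$, sufficiently small. Then $\varphi+\gamma$ is a profile, and the expression in braces is negative wherever $\gamma\ne0$. By Lemma 1, the method $(\varphi+\gamma)(x)$ improves on $\varphi$.

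**A lower bound for all competitors.** Stack the matrices $Z_i\Sigma^{-1/2}/\sqrt n$ into a vector $y\sim N_{kp}(\eta,I/n)$. Given $y$, the remaining data have a distribution free of $\eta$, so they act only as randomization. Let $A$ and $A_\theta$ multiply the $i$th block by $a_i$ and by $ns_i(\theta)$, respectively. Regard functions of $\xi$ as functions on $\mathbb R^{kp}$ through the squared norms of the blocks. Then $q=\|Ay\|^2$, $D=(Ay)\cdot\nabla$ and $T=\operatorname{tr}A$. By (1),

$$\rho_n(\eta)=E\big[\|A_{\hat\theta}y\|^2-2n(A_{\hat\theta}y)\cdot(y-\eta)\big].$$

Let $f$ be the square of a nonzero smooth function with compact support in $\mathbb R^{kp}\setminus\{0\}$. Let $f_n$ be its convolution with $N(0,I/n)$. Integration with respect to $\eta$ gives

$$\int\rho_nf\ge\int f_n\inf_\theta\big\{\|A_\theta y\|^2+2(A_\theta y)\cdot\nabla\log f_n\big\}\,dy.$$

On a compact set $K\subset\{f>0\}$, a nonpositive value in braces requires $\|A_\theta y\|\le2\|\nabla\log f_n\|$. This bounds $ns_r$, and hence $\theta$ for large $n$. The integrand therefore converges uniformly on $K$ to $-(Df)_-^2/(qf)$, where $z_-=\max(-z,0)$.

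Outside $K$, the integrand is at least $-\|\nabla f_n\|^2/f_n$. By the Cauchy–Schwarz inequality,

$$\int\frac{\|\nabla f_n\|^2}{f_n}\le\int_{f>0}\frac{\|\nabla f\|^2}{f}<\infty.$$

The integrals of $\|\nabla f_n\|^2/f_n$ over $K$ converge to that of $\|\nabla f\|^2/f$. So the upper limit of the integral over the complement tends to zero as $K$ increases to $\{f>0\}$. We conclude that

$$\liminf_n\int\rho_nf\ge-\int_{f>0}\frac{(Df)_-^2}{qf}. \tag{19}$$

Integration by parts gives $\int\Delta_\varphi f=\int(q\varphi^2f+2\varphi Df)$. Consequently,

$$\liminf_n\int(\rho_n-\Delta_\varphi)f\ge-\int_{f>0}\frac{(q\varphi f+Df)^2}{qf}. \tag{20}$$

**Sufficiency of (9).** Use the coordinates $y=e^{tA}\omega$, with $t\in\mathbb R$ and $\|\omega\|=1$. In these coordinates, $D=\partial/\partial t$ and $dy=e^{Tt}(\omega'A\omega)\,dt\,d\omega$. Define

$$f_0=\exp\left(-\int_0^tq\varphi\,dv\right),\qquad u=\int_0^t\frac{qe^{-Tv}}{f_0}\,dv,$$

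where the integrands are evaluated at $e^{vA}\omega$.

Call $\omega$ generic if its first and last blocks are nonzero. For generic $\omega$, the function $q\varphi$ converges exponentially fast to $a_1^2\varphi(\mathbf e_1)$ as $t\to+\infty$, and to $a_r^2\varphi(\mathbf e_r)$ as $t\to-\infty$. Thus

$$Du\asymp e^{\{a_1^2\varphi(\mathbf e_1)-b_1\}t}\quad(t\to+\infty),\qquad Du\asymp e^{\{a_r^2\varphi(\mathbf e_r)-b_r\}t}\quad(t\to-\infty).$$

Under (9), $u\to\pm\infty$ as $t\to\pm\infty$. By monotonicity in $t$ and continuity in $\omega$, this is uniform on compact sets of generic directions.

Suppose that a competitor improves on $\varphi$, strictly on a ball $B$. Choose a smooth $\psi(\omega)\ge0$ with compact support in the generic directions, positive at the $\omega$-coordinate of some interior point of $B$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to one on $[-1,1]$. For $L>0$, take

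$$f=f_0\,\psi(\omega)^2\,\chi(u/L)^2.$$

This is an allowed test function. Since $Df_0=-q\varphi f_0$ and $f_0e^{Tt}Du/q=1$, the integral on the right of (20) equals

$$\frac4L\int_{\mathbb R}\chi'(z)^2\,dz\int\psi(\omega)^2\,\omega'A\omega\,d\omega. \tag{21}$$

This tends to zero as $L\to\infty$. On the other hand, $\int_Bf$ is a fixed positive number for all large $L$. Definition 3 therefore bounds the left side of (20) above by a negative constant independent of $L$. This is a contradiction.

**The LS predictor.** If $T>2a_1$, the profile $\varphi_*$ improves on LS by Theorem 2.

If $T\le2a_1$, apply the preceding construction with $\varphi=0$. Then $f_0=1$, and $u\to+\infty$ as $t\to+\infty$ in generic directions. Replace $\chi(u/L)$ by $\chi_0(t)\chi(\max(u,0)/L)$. Here $\chi_0$ is smooth and nondecreasing with values in $[0,1]$, vanishes for very negative $t$, and equals one on $B$. The derivative of $\chi_0$ cannot increase $(Df)_-$. Hence the integral on the right of (19) is at most (21), and the same contradiction follows. ∎

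### A.8. Proof of Corollary 2

Let $\varphi_0=T/q$ and $v=\sum_i\pi_i(a_i-\bar a)^2$. Then $Dq=2\bar aq$ and $D\bar a=2v$. Substitution in (3) gives

$$q\Delta_{\varphi_0}=4\bar a^2-(T-2\bar a)^2,\qquad q\Delta_{\varphi_1}=8v-(T-2\bar a)^2.$$

Thus $\Delta_{\varphi_1}\le\Delta_{\varphi_0}$ exactly when $v/\bar a^2\le1/2$, and the inequality is strict near each $\mathbf e_i$.

We have $v\le(a_1-\bar a)(\bar a-a_r)$, with equality when $\pi$ is supported on $\{1,r\}$. Maximizing over $\bar a$ gives

$$\max_\xi\frac{v}{\bar a^2}=\frac{(a_1-a_r)^2}{4a_1a_r}.$$

This is at most $1/2$ if and only if $a_1/a_r\le2+\sqrt3$, which proves the first assertion.

For the second, put $P=\sum_ia_i\xi_i$. The penalty (10) equals $\{1-2q/(TP)\}^{-1}$ evaluated at $x$. It is positive, because $q/P\le a_1<T/2$. By Lemma 1, the resulting method has profile $\varphi_0-2/P$. This profile satisfies (9) with equalities, so it is second-order admissible. Since $DP=2q$, formula (18) gives, for any constant $z$,

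$$\Delta_{\varphi_0-2z/P}-\Delta_{\varphi_0}=\frac{4q}{P^2}(z^2-2z).$$

This is minimized at $z=1$ for every $\xi$, with value $-4q/P^2$. ∎
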